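# Total Reentrance in the Dynamical Phase Diagram of Irregular Low Density Parity Check Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migliorini and Saad found numerically that the dynamical transition line of a Gallager code on the binary symmetric channel is reentrant: the decodable noise level falls by about one fifth between the Nishimori temperature $T=1$ and $T=0$. We prove that, for the density evolution of ordinary belief propagation on irregular codes of growing degrees, the loss can be total and can occur arbitrarily close to the Nishimori line. For the classical right-regular sequence of fixed rate and check degree $K$, the threshold is $O(\log K/((1-T)K))$ at every $T<1$, whereas it stays bounded away from zero at each fixed $T\ge1$. For every $\varepsilon>0$ we construct irregular ensembles that come within $\varepsilon$ of Shannon's bound at $T=1$ and have threshold at most $\varepsilon$ at all $T\le1-\varepsilon$. Finally, whenever $200p_0^2\le p<p_0$, we construct near-capacity ensembles on which the decoder tuned to flip rate $p_0$ succeeds at $p_0$ but fails at the smaller flip rate $p$.

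## I. Introduction

Decoding a low density parity check (LDPC) code is a problem in the statistical mechanics of a diluted spin system [1]. The temperature measures how much the decoder trusts the channel. At the Nishimori temperature $T=1$ it uses the true likelihoods [2], below that temperature it is overconfident, and at $T=0$ belief propagation (BP) becomes the min-sum algorithm. Since a receiver seldom knows the noise level exactly, the whole dynamical transition line $p_d(T)$ matters.

Migliorini and Saad [3] computed this line for the binary symmetric channel (BSC). For the regular $(3,4)$ code they report $p_d(1)\simeq0.1665$ and a zero temperature value of $0.1315$, or $0.121$ with integer fields. They also observed that irregularity moves the line to higher noise. We ask how deep the reentrance can become when irregularity is pushed to its limit.

On the Nishimori line that limit is known. Capacity is reached by spatially coupled ensembles [4] and, by a recent theorem of Mergen refined by Kudekar and Urbanke [5], by ordinary irregular ones. Away from the line, the studies of the threshold known to us are mainly numerical. MacKay and Hesketh [6] found Gallager codes rather insensitive to the assumed noise level. Saeedi and Banihashemi [7] designed irregular codes that tolerate a mismatch. Bhattad, Rathi and Urbanke [8] derived the stability condition of min-sum, and noticed that codes optimized for BP perform comparatively poorly under it. To our knowledge, no sequence of fixed rate had been shown to have an unbounded ratio $p_d(1)/p_d(T)$ at any $T<1$.

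We show that this ratio diverges at every $T<1$ for Shokrollahi's right-regular sequence [9] (Theorem 1). It can also diverge while $p_d(1)$ tends to Shannon's bound (Theorem 2), which is the largest reentrance possible. The same mechanism can make a fixed decoder fail when the channel improves (Theorem 3). The mechanism is a growing violation of the Nishimori identity between magnetization and spin-glass (SG) order parameter. A linear instability of the Nishimori conditions is known for approximate message passing [10]; here the departure is controlled at all iterations.

Section II defines the model. Section III finds a region that the flow of the field distribution cannot leave, and Section IV derives the phase diagrams. Section V discusses the results. Three longer proofs are given in the appendices.

## II. The Model

### A. Irregular Gallager codes

An irregular ensemble is specified by two finitely supported laws. Let $D$ be the number of *other* edges at the bit end of a random edge, and $k$ the number at its check end. The design rate is

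$$R=1-\frac{\mathbb E[1/(k+1)]}{\mathbb E[1/(D+1)]}.$$

The BSC has flip rate $p\in(0,\frac12)$ and capacity $1-H_2(p)$. After gauging, the noise is $\zeta=-1$ with probability $p$ and $\zeta=1$ otherwise. We put

$$F=\tfrac12\log\frac{1-p}{p},\qquad h=\frac FT,\qquad \theta=1-2p,\qquad \tau=\tanh h .$$

### B. Decoding at temperature $T$

At infinite block length BP is described by density evolution [11], which is the replica symmetric recursion of [3]:

$$\tanh u=\prod_{j=1}^{k}\tanh x_j,\qquad x'=h\zeta+\sum_{i=1}^{D}u_i. \tag{1}$$

The variables on each right-hand side are independent, a prime denotes the next iteration, and initially $x=h\zeta$. A bit is estimated by the sign of $h\zeta$ plus all its incoming fields, with ties broken at random. As $h\to\infty$ at a fixed iteration, the fields divided by $h$ converge to those of min-sum, which defines the case $T=0$.

Decoding *succeeds* if the bit error rate tends to zero with the number of iterations. We let $p_d(T)$ be the supremum of the flip rates at which it succeeds.

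### C. The Nishimori line

We use the following standard facts about $T=1$ [11, Ch. 4]. For a field $x$, let $P_e$ be its error probability and $B=\mathbb Ee^{-x}$ its Bhattacharyya parameter.

**(N1)** BP is the optimal estimator on its computation tree, so $p_d(T)\le p_d(1)$. Both updates preserve the order of channel degradation. Success requires $R\le1-H_2(p)$.

**(N2)** The channel has $B=2\sqrt{p(1-p)}$. The parameters $B$ multiply at a bit, and $1-B\ge\prod_j(1-B_j)$ at a check. Moreover $2P_e\le B\le2\sqrt{P_e(1-P_e)}$.

**(N3)** Decoding fails if $2\sqrt{p(1-p)}\;\mathbb P(D=1)\,\mathbb Ek>1$.

**(N4)** A symmetric channel with error probability $P_e$ is a degraded version of the erasure channel with erasure probability $2P_e$.

## III. Replica Symmetric Flows at Large Connectivity

Fix a constant $A$. We call an ensemble *steep* at scale $n$ if

$$n\le k\le An,\qquad \mathbb P(k=n)\ge 1/A,\qquad 1\le D\le A^n,\qquad R\ge0 .$$

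In this section the ensemble is steep and $n$ is large in terms of $A$. All estimates are uniform in $p$ and in $0<h<\infty$. We write

$$\Delta=\frac{8\log n}{n},\qquad Z=D^{-1/n},\qquad \gamma=\tau(\tau-\theta).$$

### A. Order parameters

Let $r_0=2$ if $h\le n$, and $r_0=2\lceil e^h\rceil$ if $h>n$. The second choice serves to make the estimates uniform as $T\to0$. Put $w(x)=\tanh^{r_0}x$ and

$$a=\sup_{r\ \mathrm{odd}}|\mathbb E\tanh^r x|,\qquad b=\mathbb E\,w(x).$$

Thus $a$ bounds the magnetization, and $b$ is an SG order parameter. Initially $a=\theta\tau$ and $b\ge\tau^2-O(1/n)$, so

$$b-a\ge\gamma-O(1/n). \tag{2}$$

The following picture guides the proof. A check message carries a signal of order $a^n$ and a noise variance of order $b^n$. Bits with $Z>b$ feel neither and repeat their channel value. Bits with $a<Z<b$ feel only the noise, so they send large fields of random sign. They contribute to $b'$ but not to $a'$. If $Z$ has density greater than one, the gap $b-a$ is therefore amplified.

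To make this rigorous we must show that a field with small odd moments acts as symmetric noise. For a real random variable $u$, let $u^\circ$ be $u$ multiplied by an independent uniform sign.

**Lemma 1.** *Let $\alpha=\sup_{r\ \mathrm{odd}}|\mathbb E\tanh^ru|$. For all integers $r,N\ge1$ and all real $y$,*

$$|\mathbb E\tanh^r(y+u)-\mathbb E\tanh^r(y+u^\circ)|\le19N^3\alpha+4e^{-N}.$$

*For $r=1$ the left side is at most $\alpha$.*

The last assertion follows from the identity

$$\tfrac12[\tanh(u+y)+\tanh(u-y)]=(1-c^2)\sum_{m\ge0}c^{2m}\tanh^{2m+1}u,\qquad c=\tanh y, \tag{3}$$

whose right side is a convex combination of odd powers. The bound that is uniform in $r$ is proved in Appendix A.

### B. One iteration

Let $S=u_1+\dots+u_d$. Let $a_d,b_d$ be the order parameters of $h\zeta+S$, so that $a'\le\mathbb Ea_D$ and $b'=\mathbb Eb_D$.

**Lemma 2.** *Suppose that $b-a\ge2\Delta$. There is $b_*\in[b-\Delta,1]$ such that the following hold for $1\le d\le A^n$ and $z=d^{-1/n}$.*

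*(i) If $z\ge b_*+\Delta$, then $a_d\le\theta\tau+O(1/n)$ and $b_d\ge\tau^2-O(1/n)$.*

*(ii) If $z\le b_*-\Delta$, then $b_d\ge1-O(1/n)$.*

*(iii) If $a+\Delta\le z\le b_*-\Delta$, then $a_d=O(1/n)$.*

*Proof.* Put $H=\max(1,h)$, $v=\mathbb E\min(u^2/H^2,1)$ and $b_*=v^{1/n}$. We first note that

$$w(u)\le n^2\min(u^2/H^2,1).$$

This is clear if $h\le n$, and also if $h>n$ and $|u|\ge h/4$. In the remaining case,

$$w(u)\le u^2\tanh^{r_0-2}(h/4)\le u^2\exp(-e^{h/2})\le u^2/h^2.$$

Moments of $\tanh$ multiply at a check, so $\alpha\le a^n$ and $\mathbb Ew(u)\ge b^n/A$. Hence $v\ge n^{-3}b^n$, which gives $b_*\ge b-\Delta\ge a+\Delta$.

If $0\le y\le y'-\Delta$ and $y'\le1$, then $(y/y')^n\le n^{-8}$. It follows that $\alpha\le n^{-8}v$ and that

- $dv\le n^{-8}$ in case (i);
- $dv\ge n^8$ in cases (ii) and (iii);
- $d\alpha\le n^{-8}$ in cases (i) and (iii).

*Symmetrization.* In cases (i) and (iii), replace the $u_i$ by $u_i^\circ$ one at a time, as in Lindeberg's method, and call the new sum $S^\circ$. By Lemma 1 with $N=n^2$, each moment of $\tanh(h\zeta+S)$ changes by at most $d(19n^6\alpha+4e^{-n^2})=O(1/n)$. So we may work with $S^\circ$. For $f=\tanh^r$ with $r$ odd, symmetry gives

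$$\mathbb Ef(h\zeta+S^\circ)=\theta\,\mathbb Ef(h+S^\circ)=\tfrac\theta2\,\mathbb E[f(S^\circ+h)-f(S^\circ-h)]. \tag{4}$$

*Case (i).* Truncating the summands at $H$ and applying Chebyshev's inequality gives

$$\mathbb P(|S^\circ|>H/n^2)\le n^4dv\le n^{-4}.$$

If $h\le n$, then $H/n^2\le1/n$. Both claims follow from (4), from $|f|\le|\tanh|$, and from the Lipschitz continuity of $\tanh$ and $\tanh^2$. If $h>n$, then (4) is at most $\theta\le\theta\tau+O(1/n)$ in absolute value. Also $w(x)\ge1-2r_0e^{-2|x|}\ge1-8e^{-h/2}$ for $|x|\ge3h/4$, which gives the bound on $b_d$.

*Anticoncentration.* Let $\tilde u$ be an independent copy of $u$. Esseen's inequality [12] states that, for an absolute constant $C$ and every interval $I$ of length $L\ge H$,

$$\mathbb P(S\in I)\le C\,\frac LH\,\Big[d\;\mathbb E\min\big((u-\tilde u)^2/H^2,1\big)\Big]^{-1/2}.$$

To bound the expectation from below, put

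$$\varphi(u)=\frac1{2H}\int_{-H}^H\tanh(u+y)\,dy.$$

This function is odd, increasing, bounded by $1$, $(1/H)$-Lipschitz, and concave on $[0,\infty)$. Also $\varphi(H)=(\log\cosh2H)/2H>\frac12$. Therefore $\mathbb E\varphi(u)^2\ge v/4$. By (3), $|\mathbb E\varphi(u)|\le\alpha$, so $\operatorname{Var}\varphi(u)\ge v/8$ and

$$\mathbb E\min\big((u-\tilde u)^2/H^2,1\big)\ge\tfrac14\mathbb E(\varphi(u)-\varphi(\tilde u))^2\ge v/16.$$

The same argument applies to $u^\circ$. Thus, when $dv\ge n^8$, each of $S$ and $S^\circ$ lies in any given interval of length $2nH$ with probability $O(1/n)$.

*Case (ii).* With probability $1-O(1/n)$ we have $|h\zeta+S|\ge nH$, and then $w\ge1-2r_0e^{-2nH}=1-O(1/n)$.

*Case (iii).* The right side of (4) equals $\frac\theta2\int\mathbb P(|S^\circ-y|\le h)\,df(y)$. Since $f$ increases from $-1$ to $1$, this is $O(1/n)$ uniformly in $r$. ∎

### C. The spin-glass region

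**Lemma 3.** *If $a\le1-\Delta$ and $\tau\ge1/n$, then the decision field of a random bit after the next check update is negative with probability at least $p\tau/3$.*

*Proof.* The mean bit degree is at most $An+1$, so all but a fraction $O(1/n)$ of the bits have degree $d\le n^2$. For these, the case $r=1$ of Lemma 1, applied $d$ times, gives $|\mathbb E\tanh S|\le d\alpha\le n^{-6}$. On the other hand, $\mathbb E\tanh S\ge\tau-2\,\mathbb P(S<h)$. Hence the event $\{\zeta=-1,\ S<h\}$ has probability at least $p(\tau-n^{-6})/2$. ∎

**Proposition 4.** *Let $0<\omega<1$ and $0\le\eta<1-\omega$. Suppose that the distribution function of $Z$ is everywhere within $A/n$ of that of a uniform variable $U$ on $[1-\eta-\omega,\,1-\eta]$. There is $C=C(A,\omega)$ with the following property. If $0\le T<1$ and*

$$\Gamma:=p\,\theta^2(1-T)\ge\max\Big\{C\,\frac{\log n}{n},\ \frac{4\eta}{1-\omega}\Big\},$$

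*then the bit error rate is at least $p\theta/6$ at every iteration.*

*Proof.* First let $T>0$. We have $h-F\ge F(1-T)$ and $1-e^{-2F}\ge\theta$. By concavity,

$$\tau-\theta=\frac{2p\,(1-e^{-2(h-F)})}{1+e^{-2h}}\ge p\,\theta\,(1-T).$$

Thus $\gamma\ge\Gamma$.

We show that $b-a\ge\gamma/2$ at every iteration. For large $C$ this holds initially by (2), and it implies $b-a\ge2\Delta$. Lemma 2 then gives

$$\begin{aligned}b'-a'&\ge\gamma\,\mathbb P(Z\ge b_*+\Delta)+\mathbb P(a+\Delta\le Z\le b_*-\Delta)-\mathbb P(|Z-b_*|<\Delta)-O(1/n)\\ &\ge\gamma\,\mathbb P(U>b_*)+\mathbb P(a<U<b_*)-O(\Delta).\end{aligned}$$

If $a<1-\eta-\omega$, the last two probabilities sum to one. Otherwise the second is at least $(b_*-\eta-a)/\omega$. In both cases

$$b'-a'\ge\min\Big\{\gamma,\ \frac{b-a-\eta}{\omega}\Big\}-O(\Delta)\ge\frac\gamma2+\frac{\gamma(1-\omega)}4-O(\Delta).$$

For large $C$ this is at least $\gamma/2$. In particular $a\le1-\Delta$ at all times. Since $\tau\ge\gamma\ge1/n$ and $\tau\ge\theta$, Lemma 3 proves the claim.

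As $T\to0$ we have $\gamma\to2p>p\theta^2$. So under the hypothesis for $T=0$, the argument applies to all large $h$. Let $h\to\infty$ at a fixed iteration. By Fatou's lemma the min-sum decision field is nonpositive with probability at least $p/3$, and its error rate is at least $p/6$. ∎

## IV. Phase Diagrams

### A. Right-regular codes

Fix a target rate $R\in(0,1)$ and let every check have degree $K=n+1$. Expand

$$1-(1-y)^{1/n}=\sum_{d\ge1}c_d\,y^d,\qquad c_d=\frac{g_{d-1}}{nd}=g_{d-1}-g_d,\qquad g_d=\prod_{i=1}^d\Big(1-\frac1{ni}\Big).$$

The right-regular ensemble [9] has $\mathbb P(D=d)=c_d/e_n$ for $d\le d_{\max}=\lceil R^{-n}\rceil$, where $e_n=1-g_{d_{\max}}$. Taking logarithms gives, uniformly in $d$,

$$g_d=d^{-1/n}\,(1+O(1/n)). \tag{5}$$

Hence $e_n=1-R+O(1/n)$. Since $\sum_{d\ge1}c_d/(d+1)=1/K$ and the truncation removes at most $1/d_{\max}$, the design rate tends to $R$. This sequence achieves the capacity of the erasure channel.

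**Theorem 1.** *For the right-regular ensembles of limiting rate $R$ on the BSC, with $K$ large, the following hold.*

*(a) The threshold $p_d(1)$ tends to the root $p<\frac12$ of $2\sqrt{p(1-p)}=1-R$.*

*(b) There are constants $C,C'$ depending only on $R$ such that, for every $0\le T<1$,*

$$p_d(T)\le\frac{C'\log K}{(1-T)\,K}.$$

*Whenever $p(1-2p)^2(1-T)\ge C\log K/K$, the bit error rate is at least $p(1-2p)/6$ at every iteration.*

*(c) For every $T>1$ there is $p_1(T,R)>0$, independent of $K$, such that decoding succeeds for all $p\le p_1$.*

Part (a) is known (see [13]) and is included for comparison.

*Proof.* (a) By (N2), the parameter $B$ of the field $x$ satisfies $B'\le2\sqrt{p(1-p)}\,B/e_n$. Also $\mathbb P(D=1)\,\mathbb Ek=1/e_n$. With (N3), the threshold solves $2\sqrt{p(1-p)}=e_n$.

(b) The ensemble is steep. By (5), for $R\le z\le1$,

$$\mathbb P(Z\ge z)=\frac{1-g_{\lfloor z^{-n}\rfloor}}{e_n}=\frac{1-z}{1-R}+O(1/n).$$

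Proposition 4 applies with $\eta=0$ and $\omega=1-R$, and gives the bound on the error rate. The bound on $p_d(T)$ follows because $p_d(T)\le p_d(1)$, which stays away from $\frac12$.

(c) See Appendix B. ∎

At the rate $R=1/4$ studied in [3], the Nishimori threshold tends to $(4-\sqrt7)/8\simeq0.1693$, slightly above that of the $(3,4)$ code. At each lower temperature the threshold tends to zero.

### B. Codes near Shannon's bound

The failure above is caused by bits of very high degree. Such bits carry most of the edges but are too few to affect the rate. We can therefore insert them into a near-capacity code, provided that BP at $T=1$ is able to remove them. The next lemma, proved in Appendix C, does this within ordinary irregular ensembles.

**Lemma 5.** *Let $0<p_0<\frac12$, $B_0=2\sqrt{p_0(1-p_0)}$ and $0<\varepsilon<1-H_2(p_0)$. There are a constant $A_0$, a finitely supported law $\lambda_0$ on $\{2,3,\dots\}$, and for each $n$ a law of $k$ with $n\le k\le A_0n$ and $\mathbb P(k=n)\ge1/A_0$, such that the following holds.*

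*Let $U$ take values in a compact subset of $(0,1)$ and satisfy, for some $\vartheta<1$,*

$$B_0\,\mathbb P(U\ge1-y)\le\vartheta y\qquad\text{for all }y>0. \tag{6}$$

*Let $D_n(U)$ be integers with $D_n(U)^{-1/n}\to U$ uniformly. Draw $D$ from $\lambda_0$ with probability $1/(10n)$, and otherwise set $D=D_n(U)$. Then for large $n$ the design rate is at least $1-H_2(p_0)-\varepsilon$, and decoding succeeds at $p=p_0$, $T=1$.*

These ensembles are steep, with $A$ independent of $n$.

**Theorem 2.** *For every $0<p_0<\frac12$ and $\varepsilon>0$ there is an irregular ensemble of design rate at least $1-H_2(p_0)-\varepsilon$ such that*

$$p_d(1)\ge p_0,\qquad p_d(T)\le\varepsilon\quad\text{for all }0\le T\le1-\varepsilon .$$

*Proof.* Decrease $\varepsilon$ until $1-H_2(\frac12-\varepsilon)<1-H_2(p_0)-\varepsilon$. By (N1), an ensemble of the stated rate then fails for $p\ge\frac12-\varepsilon$.

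Put $\omega=(1+B_0)/2$ and $\eta=\varepsilon^4(1-\omega)$. Let $U$ be uniform on $[1-\eta-\omega,1-\eta]$, and let $D_n(U)=\lceil U^{-n}\rceil$. Condition (6) holds with $\vartheta=B_0/\omega$, so Lemma 5 gives the rate and $p_d(1)\ge p_0$.

The distribution function of $Z$ is within $O(1/n)$ of that of $U$. For $\varepsilon\le p\le\frac12-\varepsilon$ and $T\le1-\varepsilon$ we have $\Gamma\ge4\varepsilon^4=4\eta/(1-\omega)$. For one sufficiently large $n$, Proposition 4 therefore gives failure at all these points. ∎

### C. A fixed decoder on a cleaner channel

A natural precaution is to tune the decoder to the worst expected flip rate $p_0$. On any cleaner channel it then works at $T>1$, where $\gamma<0$. However, one iteration can turn this underconfidence into overconfidence.

**Theorem 3.** *Let $0<200p_0^2\le p<p_0$ and $\varepsilon>0$. There is an irregular ensemble of design rate at least $1-H_2(p_0)-\varepsilon$ on which BP with the fixed field $h=\frac12\log\frac{1-p_0}{p_0}$ succeeds at flip rate $p_0$ and fails at flip rate $p$.*

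*Proof.* We may assume $\varepsilon<1-H_2(p_0)$. The hypothesis gives $p_0<1/200$, $B_0<0.15$ and $e^{-2h}\le\sqrt p/14$. Here $\tau=1-2p_0<\theta=1-2p$. Put $\sigma=p_0p$ and $\mu=\frac14\log(1/p)$, so that $0<\mu<h$.

Take the law of $k$ from Lemma 5. At flip rate $p$ the first check message is $u=\pm\operatorname{artanh}\tau^k$, with mean sign $\theta^k$. Its mean $\bar u$ is of order $(\theta\tau)^n$, while $\mathbb Eu^2=O(\tau^{2n})=o(\bar u)$. We use three classes of bits.

| probability | $U$ | $D_n(U)$ | limit of $x$ after one iteration |
|---|---|---|---|
| $1-p_0$ | $1/2$ | $2^n$ | $+\infty$ |
| $p_0-\sigma$ | $\theta\tau$ | $\lceil\mu/\bar u\rceil$ | $h\zeta+\mu$ |
| $\sigma$ | $1-2\sigma/3$ | $\lceil U^{-n}\rceil$ | $h\zeta$ |

Condition (6) needs checking only at $y=2\sigma/3$, at $y=1-\theta\tau\ge2p_0$ and at $y=\frac12$. It holds with $\vartheta=\frac12$. Lemma 5 gives the rate and success at $p_0$.

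At flip rate $p$, the limits in the last column hold in probability as $n\to\infty$, by Chebyshev's inequality. Thus $\mathbb P(x<0)\to\sigma$, which gives $a\le1-\sigma+o(1)$. For large $n$ we have $w=\tanh^2$. Using $1-\tanh^2y\le4e^{-2|y|}$,

$$1-b\le4e^{-2h}\big[p_0(e^{-2\mu}+pe^{2\mu})+\sigma\big]+o(1)\le\frac{8+4\sqrt p}{14}\,\sigma+o(1).$$

The last fraction is less than $0.592$. After one iteration we therefore have

$$a\le1-0.9\,\sigma,\qquad b\ge1-0.6\,\sigma. \tag{7}$$

Whenever (7) holds and $n$ is large, all three classes fall under Lemma 2(ii), and the third also falls under Lemma 2(iii). The remaining edges form a fraction $O(1/n)$. So $b'\ge1-O(1/n)$ and $a'\le1-\sigma+O(1/n)$, and (7) persists. By Lemma 3, decoding fails. ∎

## V. Conclusions and Future Perspectives

The reentrance observed in [3] can be as large as Shannon's bound permits. A good threshold on the Nishimori line guarantees no positive noise level, uniformly over irregular ensembles, at any fixed lower temperature. For right-regular codes the limiting decodable region contains a segment of the Nishimori line and points at every higher temperature, but no point with $p>0$ below the line.

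Our results concern recursion (1), without damping or clipping, with the block length sent to infinity first. The largest bit degrees are exponential in $n$, and we have not estimated the degrees at which the effect becomes visible. We make no claim about the critical line or about the replica symmetry broken recursion of [3]. It would be interesting to know whether a decoder based on the latter escapes the region found here, and what the best rate achievable at a fixed $T\ne1$ is.

## Appendix A - Symmetrization of the Fields

We prove Lemma 1. For $f=\sum_mf_mt^m$ analytic on the closed unit disk, put $\Lambda(f)=\oint_{|t|=1}|f'(t)|\,|dt|$. Hardy's inequality [14] states that $\sum_{m\ge1}|f_m|\le\Lambda(f)/2$.

The shift $u\mapsto u+y$ acts on $t=\tanh u$ by a Möbius map of the disk, and composition with such a map preserves $\Lambda$. Only odd powers distinguish $u$ from $u^\circ$. Therefore

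$$|\mathbb Ef(\tanh(y+u))-\mathbb Ef(\tanh(y+u^\circ))|\le\tfrac12\Lambda(f)\,\alpha .$$

It suffices to find $f$ with $\Lambda(f)\le12\pi N^3$ and $|f(t)-t^r|\le2e^{-N}$ on $[-1,1]$.

If $r\le2N$, take $f=t^r$. Otherwise put $\delta=2N/r$, $c=1-\delta$ and

$$g(t)=\frac{c\,(1-t^2)}{1-ct^2}=1-\frac{\delta}{1-ct^2},\qquad f(t)=t^r\,(1-g(t)^N)^2 .$$

On the disk $|g|\le1$, because $|1-ct^2|^2-c^2|1-t^2|^2\ge(1-c)^2$.

For $t\in[-1,1]$ and $s=1-t^2$ we have $0\le g\le s/\delta$. Hence

$$|f(t)-t^r|\le2e^{-rs/2}(s/\delta)^N\le2e^{-N},$$

the middle expression being largest at $s=\delta$.

On the unit circle, $|f'|\le rN^2|1-g|^2+4N|g'|$. From $\oint|1-ct^2|^{-2}|dt|=2\pi/(1-c^2)$ we obtain $\oint|1-g|^2|dt|\le2\pi\delta$ and $\oint|g'||dt|\le2\pi$. Thus $\Lambda(f)\le4\pi N^3+8\pi N\le12\pi N^3$. ∎

## Appendix B - Right-Regular Codes above the Nishimori Line

We prove Theorem 1(c). For large $n$ we have $\mathbb P(D=d)\le c/(nd)$, with $c=2/(1-R)$.

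Fix $0<s\le\frac14$ with $1+s<T$. Put $q=e^{-2h}$ and $G=\mathbb Ee^{-2sh\zeta}$. In this appendix asymptotic notation refers to $p\to0$, uniformly in $n$ and in the iteration. We have $q\to0$, $pq^{-s}=o(q)$ and $G\le2q^s$.

With $\hat t=\tanh u$, there is an absolute constant $C_1\ge1$ such that

$$e^{-2su}\le1-2s\hat t+2s^2\hat t^{\,2}+C_1|\hat t|^3e^{-2su}\,\mathbf 1_{u<0}. \tag{B1}$$

For $u\ge0$ this follows from $u\ge\hat t$. For $-1\le u<0$ it is Taylor's formula, and for $u<-1$ the last term alone suffices.

Set $\kappa=s/(12C_1)$. With $t=\tanh x$, define

$$m_1=\mathbb Et,\quad m_2=\mathbb Et^2,\quad m_3=\mathbb E|t|^3,\quad W=\mathbb E[e^{-2sx};\,x<0],\quad \xi=n\,\mathbb Ee^{-2sx}.$$

We claim that for small $p$, at every iteration,

$$\xi\le nG,\qquad n(m_2-m_1)\le\kappa,\qquad nW\le\kappa\,[1+n(m_2-m_3)]. \tag{B2}$$

The initial field $h\zeta$ satisfies (B2), since it has

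$$m_2-m_1=-2q+o(q),\qquad m_2-m_3=2q+o(q),\qquad W=o(q). \tag{B3}$$

*Check update.* Assume (B2) and put $M=m_1^n$. Since $1-t\le2e^{-2sx}$, all the $m_i$ are at least $\frac12$, and $M\ge e^{-4\xi}$. Also $m_2^n\le e^{2\kappa}M\le\frac32M$.

If $u<0$, then some input has $x_j<0$, and $|u|\le|x_j|$. Writing $y=n(m_2-m_3)\ge0$, we get

$$\mathbb E[|\hat t|^3e^{-2su};\,u<0]\le nWm_3^{n-1}\le2\kappa(1+y)e^{-y}m_2^n\le3\kappa M.$$

By (B1),

$$Y:=\mathbb Ee^{-2su}\le1-(2s-3s^2-3C_1\kappa)M\le1-sM. \tag{B4}$$

In particular $\xi'=nG\,\mathbb EY^D\le nG$.

*Bits with $dM\le q^4$.* We have $|u-\hat t|\le\hat t^{\,2}$ when $|\hat t|\le\frac12$. So the sum $S$ of $d$ messages satisfies

$$\mathbb E\min(|S|,1)\le d\,\mathbb P(|\hat t|>\tfrac12)+\mathbb E\Big|\sum_i\hat t_i\Big|+d\,\mathbb E\hat t^{\,2}=O(\sqrt{dM})=O(q^2).$$

As $\mathbb Ee^{-2sS}\le1$, we also have $\mathbb E|e^{-2sS}-1|\le2\,\mathbb E(1-e^{-2sS})_+=O(q^2)$.

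The moments $m_i$ of $h\zeta+S$ thus differ from those of $h\zeta$ by $O(q^2)$. Its value of $W$ is at most

$$pq^{-s}+\mathbb E[e^{-2sS};\,S<-h]=o(q).$$

These bits therefore obey (B3). For small $p$ they have $m_2-m_1\le0$ and $W\le\kappa(m_2-m_3)$.

*The other bits.* Their total contribution to $\xi'$ is at most

$$cG\sum_{d>q^4/M}\frac{e^{-sMd}}d\le cG\Big(2+\log\frac1{sq^4}\Big)=o(1).$$

Since $t^2-t\le2e^{-2sx}$, they add at most $o(1)$ to $n(m_2-m_1)$ and to $nW$. Their contribution to $m_2-m_3$ is nonnegative. This proves (B2).

*Convergence.* We have $\xi'\le cG\log\frac1{1-Y}$. By (B4),

$$\xi'\le cG\,\big(4\xi+\log(1/s)\big),$$

so for small $p$ eventually $\xi\le\frac12$.

The check rule gives $e^{-2u}\le\sum_je^{-2x_j}$, and hence $Y\le\xi$; compare [8]. Once $\xi\le\frac12$ we obtain $\xi'\le2cG\xi\le\xi/2$. Thus $Y\to0$. The bit error rate is at most $GY$. ∎

## Appendix C - Construction of the Ensembles

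We prove Lemma 5. Throughout, $p=p_0$ and $T=1$. We use two results from [5].

- [5, Theorem 3]. There is $c=c(p_0)$ such that, for all sufficiently small $g>0$ and every integer $m\ge3$, BP succeeds on an irregular ensemble with gap to capacity at most $g$, all bit degrees at least $m$, and all degrees at most $mg^{-c}$.
- [5, Eq. (3)], a form of the classical parity-check density bound. If BP succeeds with gap at most $g$, the degree $\bar K$ of a uniformly chosen check satisfies $\mathbb E(1-2p_0)^{2\bar K}\le C(p_0)\,g$.

We start from such an ensemble and let $\lambda_0$ be its law of $D$. We first replace its law of $k$ by a mixture of Poisson laws, a form also used in [5].

*Step 1: Poisson checks.* Fix $0<\delta\le1/100$. Let $K_0$ be the degree of the check on a random edge, and put $I=\mathbb E[1/K_0]$. Let $\chi>0$ be the probability that a Poisson variable of mean $(1-\delta)K_0$ exceeds $K_0-1$. By Chernoff's bound,

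$$\chi\le\mathbb Ee^{-\delta^2K_0/2}=I\;\mathbb E\big[\bar Ke^{-\delta^2\bar K/2}\big].$$

The second result above shows that $\bar K\to\infty$ in probability as $g\to0$, uniformly in $m$. Choose $g\le\delta$ so small that $\chi\le\delta I$. Then choose $m$ so large that $mg^{-c}(0.9)^{m-2}\le\frac12$.

Put $\pi_1=10\chi$. Let the new $k$ be Poisson with mean $1/10$ with probability $\pi_1$, and Poisson with mean $(1-\delta)K_0$ otherwise. Write $\pi_i,\nu_i$ for the weights and means of this finite mixture. The smallest mean is $\nu_1=1/10$, and

$$\sum_i\pi_i/\nu_i\le I\,[(1-\delta)^{-1}+100\delta]. \tag{C1}$$

We show that density evolution still succeeds. Apply the old and the new check update to the same input law. Write the old output law as

$$\mathsf y=(1-\chi)\,\mathsf y_1+\chi\,\mathsf y_2,$$

where $\mathsf y_2$ corresponds to the event that the Poisson variable exceeds $K_0-1$. Fewer inputs give a better output, and no input gives a perfect one. Since $e^{-1/10}>0.9$, the new output is at least as good as

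$$(1-\pi_1)(1-\chi)\,\mathsf y_1+0.9\,\pi_1\,(\text{perfect})+[(1-\pi_1)\chi+0.1\,\pi_1]\,(\text{erased}).$$

Degrade a mass $(1-\pi_1)\chi$ of the perfect part to $\mathsf y_2$. This leaves $(1-\pi_1)\mathsf y$ plus a mass $\pi_1$ of an erasure channel with erasure probability at most $0.2$. By (N4), the new output is at least as good as $\mathsf y$ whenever $P_e(\mathsf y)\ge0.1$.

By (N1) and induction, the new flow is at least as good as the old one until the old check messages first have $P_e<0.1$. At that iteration the new ones have $P_e\le0.1+(\pi_1+\chi)/2<\frac14$, so $B<0.9$. From then on (N2) gives $B'\le mg^{-c}B^{m-1}\le B/2$.

*Step 2: the final ensemble and its rate.* Let $k=\lfloor10n\nu_i\rfloor$ with probability $\pi_i$. This law has the required properties for a suitable $A_0$. Call the bits drawn from $\lambda_0$ *light* and the others *heavy*. We have

$$\mathbb E\frac1{k+1}\le\frac1{10n}\sum_i\frac{\pi_i}{\nu_i},\qquad \mathbb E\frac1{D+1}\ge\frac1{10n}\,\mathbb E_{\lambda_0}\frac1{D+1}.$$

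By (C1), $1-R\le(H_2(p_0)+\delta)[(1-\delta)^{-1}+100\delta]$. This is at most $H_2(p_0)+\varepsilon$ if $\delta$ was chosen small enough.

*Step 3: the heavy bits are decoded.* Choose $\eta>0$ with $U\le1-\eta$, and put $\delta_1=\eta(1-\vartheta)/8$. Let $y$ be the parameter $B$ of a field leaving a heavy bit. By (N2), check messages have

$$1-B\ge\pi_1\,\big(1-y-\tfrac1{10n}\big)^n.$$

If $U\le1-y-2\delta_1$ and $n$ is large, then $D_n(U)\,(1-y-\frac1{10n})^n\ge(1-\delta_1)^{-n}$. Hence

$$y'\le B_0\,\mathbb P(U>1-y-2\delta_1)+\exp\big(-\pi_1(1-\delta_1)^{-n}\big). \tag{C2}$$

By (6), $y'\le\vartheta y+3\delta_1$, so eventually $y\le\eta/2$. The probability in (C2) then vanishes. Thus $y=o(1/n)$ at all iterations after some $\ell_1$.

*Step 4: the light bits are decoded.* Fix $\delta_2>0$. By Step 1 there is $\ell_0$, independent of $n$, such that the check messages of the Poisson ensemble have $P_e\le\delta_2$ after $\ell_0$ iterations.

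Consider the computation tree of a check message of the final ensemble, at an iteration later than $\ell_0+\ell_1$. Keep the light bits within $\ell_0$ levels that are joined to the root through light bits only. At a check of class $i$ the number of light inputs is binomial, and converges to a Poisson variable of mean $\nu_i$. The kept tree therefore converges in total variation to that of Step 1.

Replace each heavy input to the kept tree by the hard decision from its own subtree. There are $O(n)$ such inputs on average, so by Step 3 all these decisions are right with probability $1-o(1)$. Running BP on the kept tree gives an estimator with error at most $\delta_2+o(1)$. By (N1) the true BP message is no worse.

For small $\delta_2$ and large $n$, (N2) now gives $B\le\min(\frac12,1/A_0)$ for the check messages. Light bits have $D\ge2$ and heavy bits have $D\ge n+1$. From then on,

$$B'\le A_0n\Big(\frac{B^2}{10n}+B^{n+1}\Big)\le\frac B2 .$$

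Decoding succeeds. ∎
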